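\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\od}{\overline{d}{}^2}
\newcommand{\rsd}{\widehat{\partial}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Twice epi-differentiability of a class of non-amenable functions without parabolic regularity: an exact sign criterion}
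\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study compositions $f=\vartheta\circ F$ under metric subregularity, where $\vartheta$ is piecewise twice differentiable and Lipschitz on its domain. Each component of $F$ is either $C^2$, or weakly convex, parabolically semidifferentiable and second-order epi-regular. We prove that $f$ is twice epi-differentiable for every such $F$ if and only if no limiting subgradient of $\vartheta$ at the reference point has entries of opposite signs on the nonsmooth components. The same condition is necessary and sufficient for the second subderivative of $f$ to be determined by the first-order and parabolic derivatives of $F$. Parabolic regularity of $f$ is not assumed and can fail. We give explicit chain rules when $\vartheta$ is monotone in the nonsmooth components, when it is regular, and when only one component is nonsmooth. They yield no-gap second-order conditions for reverse convex programs with data in this class. Under the sign condition, quadratic growth at a local minimizer is also equivalent to strong metric subregularity of the subdifferential.
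\end{abstract}

\noindent\textbf{AMS classification.} 49J52; 49J53; 90C46

\section{Introduction}

We consider the composite function
\begin{equation}\label{ffun}
f(x):=\vartheta(F(x)),\qquad x\in\R^n,
\end{equation}
near a point $\ox\in\dom f$, and write $\oy:=F(\ox)$. The function $\vartheta:\R^m\to\R\cup\{\infty\}$ and the mapping $F:\R^n\to\R^m$ are subject to the following assumption, whose terms are recalled in Section~\ref{sec2}.

\begin{assumption}\label{ass}
\begin{description}
\item[(i)] $\vartheta$ is piecewise twice differentiable (PWTD) and locally Lipschitz relative to its domain.
\item[(ii)] For a given $p\le m$, the components $F_1,\dots,F_p$ are weakly convex near $\ox$, and are parabolically semidifferentiable and second-order epi-regular at $\ox$. The other components are $C^2$ near $\ox$.
\item[(iii)] The metric subregularity qualification condition (MSQC) holds: for some $\mu>0$ and all $x$ near $\ox$, $\dist(x,\dom f)\le\mu\dist(F(x),\dom\vartheta)$.
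\end{description}
\end{assumption}

Part (ii) is satisfied by Euclidean norms, largest eigenvalues, Ky Fan norms and nuclear norms of $C^2$ mappings. Since $\vartheta$ need not be convex or monotone, minimizing \eqref{ffun} covers conic, disjunctive and group sparsity problems. It also covers reverse convex constraints such as $\lambda_{\min}(G(x))\le0$, nonsmooth equations such as $\lambda_{\max}(G(x))=0$, and the penalty $\|x\|_1-\|x\|_2$. A $C^2$ summand in the objective is absorbed as one more component of $F$.

Twice epi-differentiability was established by Rockafellar \cite{Roc88} for fully amenable functions, and was studied for more general convex outer functions in \cite{Com91,Ioffe91}. The usual route to it is parabolic regularity, which says that the second subderivative can be computed along parabolas. This route underlies the theory of second-order regular sets \cite{BCS99,BS00} and the calculus under MSQC of Mohammadi, Mordukhovich and Sarabi \cite{MMS21,MS20}. Liu and Pan \cite{LP22} introduced the compositions of a PWTD function with a parabolically semidifferentiable mapping. They proved twice epi-differentiability assuming that $f$ is parabolically regular, and checked that assumption for several classes. Which of these compositions have a second-order calculus at all was left open.

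Other nonconvex results concern different structures. Disjunctive systems with a smooth inner mapping are analyzed in \cite{BGYZZ}, general lower estimates in \cite{BM23}, and spectral functions in \cite{DSW26}. Ouyang and Milzarek \cite{OM26} prove twice epi-differentiability of definable prox-regular functions. Liu, Xu and Zhang \cite{LXZ25} obtain no-gap conditions for nonsmooth inner mappings under a two-sided version of second-order regularity. That property holds for piecewise $C^2$ mappings, but not for the Euclidean norm (Remark~\ref{rem-gph}).

This paper shows that, under Assumption~\ref{ass}, the question is decided by a first-order property of the outer function. With $K:=\R^p_+\times\R^{m-p}$, it is the \emph{sign condition}
\begin{equation}\label{sign}
\partial\vartheta(\oy)\subset K\cup(-K).
\end{equation}
Section~\ref{sec3} reduces the problem to piecewise linear outer functions. In Section~\ref{sec4} we prove that \eqref{sign} holds if and only if $f$ is twice epi-differentiable for every admissible $F$, and if and only if the second subderivative of $f$ depends on $F$ only through its first-order and parabolic derivatives (Theorem~\ref{main}). When \eqref{sign} fails, no chain rule in terms of these derivatives exists, even for semialgebraic $F$.

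In Section~\ref{sec5} we compute the second subderivative when $\vartheta$ is monotone in its first $p$ variables, when it is regular, and when $p=1$. In the nonincreasing case it is the lower semicontinuous hull of the parabolic formula, and the hull cannot be omitted. In the nonmonotone cases even the hull can be wrong, and a new max formula holds. We then derive no-gap conditions for reverse convex programs, and characterize quadratic growth by strong metric subregularity under \eqref{sign}.

The necessity of \eqref{sign} refers to the whole class of inner mappings, so a particular composition may be twice epi-differentiable without it. We also do not obtain a closed formula for every $\vartheta$ satisfying \eqref{sign}.

\medskip\noindent
\textbf{Notation.} We follow \cite{RW98}. The regular and limiting subdifferentials are $\rsd$ and $\partial$, the subderivative of $h$ at $x$ is $dh(x)$, and $\mathcal T_S$, $\mathcal N_S$, $\delta_S$ are the tangent cone, normal cone and indicator of $S$. The norm $\|\cdot\|$ is Euclidean, $B_\delta(w):=w+[-\delta,\delta]^n$, $[k]:=\{1,\dots,k\}$ and $(\xi F)(x):=\ip{\xi}{F(x)}$. The lower semicontinuous (lsc) hull of $\psi:\R^n\to[-\infty,\infty]$ is $\cl\psi(w):=\lim_{\delta\downarrow0}\inf_{B_\delta(w)}\psi$. A function is \emph{piecewise linear} (PL) if its domain is a finite union of convex polyhedral cones on each of which it is linear.

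\section{Preliminaries}\label{sec2}

Following \cite{LP22}, $\vartheta$ is PWTD if its domain is a finite union of convex polyhedra $C_j$, and on each $C_j$ it agrees with a function $\vartheta_j$ that is twice differentiable on an open superset of $C_j$. A finite function $g$ is weakly convex near $\ox$ if $g+\frac\rho2\|\cdot\|^2$ is convex near $\ox$ for some $\rho\ge0$. In that case $g$ is Lipschitz near $\ox$, and for $x,x'$ near $\ox$ and $u\in\partial g(x)$,
\begin{equation}\label{wc}
g(x')\ge g(x)+\ip{u}{x'-x}-\tfrac\rho2\|x'-x\|^2,\qquad \partial(-g)(x)\subset-\partial g(x).
\end{equation}
We also use the chain rule \cite[Theorem 10.49]{RW98}: for locally Lipschitz $\sigma$ and $G$,
\begin{equation}\label{chain}
\partial(\sigma\circ G)(x)\subset\bigcup\big\{\partial(\xi G)(x)\ |\ \xi\in\partial\sigma(G(x))\big\}.
\end{equation}

\subsection{Second and parabolic subderivatives}

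Let $h(\ox)$ be finite and $v\in\R^n$. Put
$\Delta^2_\tau h(\ox|v)(w):=2\tau^{-2}[h(\ox+\tau w)-h(\ox)-\tau\ip vw]$ and
\begin{align*}
d^2h(\ox|v)(w)&:=\lim_{\delta\downarrow0}\liminf_{\tau\downarrow0}\inf_{B_\delta(w)}\Delta^2_\tau h(\ox|v),\\
\od h(\ox|v)(w)&:=\lim_{\delta\downarrow0}\limsup_{\tau\downarrow0}\inf_{B_\delta(w)}\Delta^2_\tau h(\ox|v).
\end{align*}
The first function is the second subderivative. One calls $h$ twice epi-differentiable at $\ox$ for $v$ if the two functions coincide, and properly so if they are also proper. The \emph{parabolic value} is
\[
\pi h(\ox|v)(w):=\inf_{z\in\R^n}\ \liminf_{\tau\downarrow0,\,z'\to z}\Delta^2_\tau h(\ox|v)\big(w+\tfrac12\tau z'\big).
\]
If $dh(\ox)(w)=\ip vw$, it equals $\inf_z\{d^2h(\ox)(w|z)-\ip vz\}$, where $d^2h(\ox)(w|z)$ is the parabolic subderivative. Parabolic regularity at $\ox$ for $v$ means that $d^2h(\ox|v)(w)=\pi h(\ox|v)(w)$ for all such $w$. As the second subderivative is lsc, one always has
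\begin{equation}\label{trivial}
d^2h(\ox|v)\le\cl\pi h(\ox|v)\le\pi h(\ox|v).
\end{equation}

\subsection{Second-order epi-regular functions}

A finite function or mapping $g$ is parabolically semidifferentiable at $\ox$ if it is semidifferentiable there and, for all $w$ and $z$, the limit
\[
g''(\ox;w,z):=\lim_{\tau\downarrow0,\,z'\to z}2\tau^{-2}\big[g(\ox+\tau w+\tfrac12\tau^2z')-g(\ox)-\tau\, dg(\ox)(w)\big]
\]
exists and is finite.

\begin{definition}[cf.\ {\cite[Definition 3.94]{BS00}}]
Such a function $g$ is second-order epi-regular at $\ox$ if, for every $w$ and $\varepsilon>0$, there is $\gamma>0$ such that
\begin{equation}\label{sor}
g(\ox+\tau(w+u))\ge g(\ox)+\tau\,dg(\ox)(w)+\tfrac12\tau^2\big[g''(\ox;w,2u/\tau)-\varepsilon\big]
\end{equation}
whenever $0<\tau<\gamma$ and $\|u\|<\gamma$. We write $g\in\mathcal R(\ox)$ if, in addition, $g$ is weakly convex near $\ox$.
\end{definition}

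The class $\mathcal R(\ox)$ is a convex cone containing the $C^2$ functions. Hence $(\xi F)\in\mathcal R(\ox)$ for every $\xi\in K$. It also contains $\sigma\circ G$ when $\sigma$ is finite and sublinear, $G$ is $C^2$ and $G(\ox)=0$. To see this, expand $G$ to second order and use $\sigma(a+b)\ge\sigma(a)+d\sigma(a)(b)$. Up to a constant, the examples listed after Assumption~\ref{ass} are locally of this form, in the spectral cases after a smooth block diagonalization; see \cite{Sha03}.

\begin{remark}\label{rem-gph}
Inequality \eqref{sor} is one-sided. For the Euclidean norm on $\R^2$ at the origin, with $w=(1,0)$ and $u=(0,\sqrt\tau)$, the left side is $\tau+\frac12\tau^2+o(\tau^2)$ while $g''(0;w,2u/\tau)=0$. So the two-sided property of \cite{LXZ25} fails for this norm, contrary to Example 2.10 of that preprint.
\end{remark}

From now on we translate so that $\ox=0$, $\oy=0$ and $\vartheta(0)=0$. When $v$ is understood, we abbreviate to $dg(w)$, $g''(w,z)$, $\Delta_\tau^2h$, $d^2h$, $\od h$ and $\pi h$. Two functions or mappings \emph{have the same derivatives} if their values, semiderivatives and parabolic semiderivatives at $\ox$ agree.

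The next lemma is a standard consequence of second-order regularity (compare \cite[Chapter 4]{BS00}). We need it uniformly along a homotopy.

\begin{lemma}\label{convex-lemma}
For $i\in[N]$, let $g_i,\widetilde g_i\in\mathcal R(0)$ be convex near $0$, vanish at $0$ and have the same derivatives. Let $g_i^\lambda:=(1-\lambda)g_i+\lambda\widetilde g_i$, let $b\in\R^N$, and let $E$ be a nonempty polytope. Then there are $\nu_0,\nu_1\in\R$ such that, uniformly in $\lambda\in[0,1]$,
\[
\nu(\tau,\lambda):=\min_{u\in E}\max_{i\in[N]}\big\{\tau^{-1}g_i^\lambda(\tau u)+\tfrac12\tau b_i\big\}=\nu_0+\tfrac12\tau\nu_1+o(\tau).
\]
\end{lemma}

\begin{proof}
Let $\nu_0:=\min_E\max_i dg_i$, let $S$ be the set of minimizers, and let $I(u):=\{i\,|\,dg_i(u)=\nu_0\}$. Define
\[
\nu_1:=\inf\Big\{\max_{i\in I(u)}[g_i''(u,z)+b_i]\ \Big|\ u\in S,\ z\in\R_+(E-u)\Big\}.
\]
For such a pair $(u,z)$, the point $u+\frac12\tau z$ lies in $E$ for small $\tau$. Testing with it gives $\limsup_{\tau\downarrow0}\sup_\lambda2(\nu-\nu_0)/\tau\le\nu_1$. Convexity gives $\tau^{-1}g_i^\lambda(\tau u)\ge dg_i(u)$, so $\nu_1\ge\min_ib_i$ is finite.

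Conversely, take $\tau_k\downarrow0$, $\lambda_k\in[0,1]$ and corresponding minimizers $u^k$. Along a subsequence $u^k\to u$, and $u\in S$ by semidifferentiability. Apply \eqref{sor} in the direction $u$ to $g_i$ and $\widetilde g_i$ for $i\in I(u)$. Since $2(u^k-u)/\tau_k\in\R_+(E-u)$, we get $\nu(\tau_k,\lambda_k)\ge\nu_0+\frac12\tau_k\nu_1-o(\tau_k)$.
\end{proof}

\section{Variational properties of PWTD functions}\label{sec3}

For the pieces $C_j$ containing $\oy=0$, put $T_j:=\mathcal T_{C_j}(0)$, $a_j:=\nabla\vartheta_j(0)$ and $T:=\bigcup_jT_j$. Define
\[
\ell(y):=\ip{a_j}y,\qquad q(y):=\ip y{\nabla^2\vartheta_j(0)y}\qquad\text{for }y\in T_j,
\]
and $\ell:=\infty$ outside $T$. Taylor expansion along rays shows that the definitions agree on overlaps, so $q$ is continuous on $T$. These are the functions $d\vartheta(\oy)$ and $d^2\vartheta(\oy)$ computed in \cite{LP22}. Near $0$ the domain of $\vartheta$ coincides with $T$, and
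\begin{equation}\label{expand}
\vartheta(y)=\ell(y)+\tfrac12q(y)+o(\|y\|^2)\qquad\text{for }y\in T.
\end{equation}
Let $L$ be a Lipschitz constant of $\vartheta$ on its domain near $0$, with respect to $\|\cdot\|_1$. By scaling, $\ell$ is $L$-Lipschitz on $T$. For $\kappa>L$ set
\[
\ell_\kappa(y):=\min_{y'\in T}\big\{\ell(y')+\kappa\|y-y'\|_1\big\}.
\]

For $\eta\in T$ let $J(\eta):=\{j\,|\,\eta\in T_j\}$. The set $J(\eta)$ together with the cones $\mathcal N_{T_j}(\eta)$, $j\in J(\eta)$, is called the \emph{pattern} of $\eta$. There are finitely many patterns. A vector is a regular subgradient exactly when it is one on every active piece. Hence, for $\eta\in T$ and for $y\in T$ near $0$,
\begin{equation}\label{rsub}
\rsd\ell(\eta)=\bigcap_{j\in J(\eta)}\big[a_j+\mathcal N_{T_j}(\eta)\big],\qquad
\rsd\vartheta(y)=\bigcap_{j\in J(y)}\big[\nabla\vartheta_j(y)+\mathcal N_{T_j}(y)\big].
\end{equation}

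\begin{lemma}\label{pwtd}
Under Assumption~\ref{ass}(i), the following assertions hold.
\begin{enumerate}
\item[(i)] $\partial\vartheta(0)=\bigcup_{\eta\in T}\rsd\ell(\eta)$. If $\xi\in\rsd\ell(\eta)$, then $\ell\ge\ip\xi\cdot$ near $\eta$, with equality at $\eta$.
\item[(ii)] $\ell_\kappa$ is a finite PL function, it equals $\ell$ on $T$, and $\partial\ell_\kappa(0)\subset\partial\vartheta(0)$.
\item[(iii)] Let $\sigma$ be any finite PL function. There is a finite family $\mathcal P$ of polytopes in $\partial\sigma(0)$ such that, for all $y$, each $\xi\in\partial\sigma(y)$ lies in some $P\in\mathcal P$ with $\ip ay=\sigma(y)$ for all $a\in P$. Moreover, $\sigma=\min_j\max_{a\in A_j}\ip a\cdot$ for finitely many finite sets $A_j\subset\partial\sigma(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Let $\xi^k\in\rsd\vartheta(y^k)$ with $y^k\to0$ and $\xi^k\to\xi$. Along a subsequence all $y^k$ have the pattern of one point $\eta$, and \eqref{rsub} gives $\xi\in\rsd\ell(\eta)$. The reverse inclusion holds because normals to the tangent cone of a closed set are limiting normals to the set \cite[Proposition 6.27(a)]{RW98}; apply this to the epigraph of $\vartheta$. Finally, if $\xi\in\rsd\ell(\eta)$ and $j\in J(\eta)$, then $\ip{\xi-a_j}\cdot$ is nonpositive on the cone $T_j$ and zero at $\eta$.

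\textbf{(ii)} The function $\ell_\kappa$ is the minimum of finitely many finite sublinear polyhedral functions, so it is PL. It equals $\ell$ on $T$ because $\kappa>L$. If $y'$ attains the minimum at $y$, then $\ell_\kappa(y+e)-\ell_\kappa(y)\le\ell(y'+e)-\ell(y')$ for all $e$. Hence $\rsd\ell_\kappa(y)\subset\rsd\ell(y')$, and (i) applies.

\textbf{(iii)} Let $\mathcal P$ consist of the nonempty sets $\rsd\sigma(\eta)$. By \eqref{rsub} and (i) applied to $\sigma$, these are finitely many polytopes in $\partial\sigma(0)$. Any $\xi\in\partial\sigma(y)$ therefore lies in some $P\in\mathcal P$ that equals $\rsd\sigma(\eta^k)$ along a sequence $\eta^k\to y$. By (i), $\ip a{\eta^k}=\sigma(\eta^k)$ for $a\in P$, and we pass to the limit. A continuous PL function is a min--max combination of the linear functions with which it agrees on open sets \cite[Proposition 2.2.2]{Sch12}. Their gradients lie in $\partial\sigma(0)$.
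\end{proof}

We now replace $\vartheta$ by $\ell_\kappa$, using exact penalization. Let $\mathcal D:=\{w\,|\,dF(w)\in T\}$.

\begin{proposition}\label{reduce}
Suppose Assumption~\ref{ass} holds and fix $v\in\R^n$. For every sufficiently large $\kappa$, the following assertions hold with $\varphi:=\ell_\kappa\circ F$.
\begin{enumerate}
\item[(i)] Let $D$ be any of the operations $d^2$, $\od$, $\pi$, $\cl\pi$. Then $Df(w)=D\varphi(w)+q(dF(w))$ for $w\in\mathcal D$, and $Df(w)=\infty$ for $w\notin\mathcal D$.
\item[(ii)] If $v\in\rsd f(0)$, then $v\in\rsd\varphi(0)$.
\item[(iii)] Let $\eta:=dF(w)$. Then $\pi f(w)=\infty$ if $\ell(\eta)>\ip vw$, and $\pi f(w)=-\infty$ if $\ell(\eta)<\ip vw$. Otherwise
\begin{equation}\label{parabolic}
\pi f(w)=q(\eta)+\inf_{z\in\R^n}\big\{d\ell(\eta)(F''(w,z))-\ip vz\big\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $x$ near $0$, let $\widehat x$ be a nearest point of $\dom f$. The Lipschitz property of $\ell$ gives
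\[
\varphi(x)\ge\varphi(\widehat x)+(\kappa-L)\dist(F(x),T)-L\|F(x)-F(\widehat x)\|_1 .
\]
Since $F$ is Lipschitz and the MSQC holds, for large $\kappa$ this yields
\begin{equation}\label{penalty}
\varphi(x)-\ip vx\ge\varphi(\widehat x)-\ip v{\widehat x}+\|x-\widehat x\|.
\end{equation}
On $\dom f$ we have $f(x)=\varphi(x)+\frac12q(F(x))+o(\|x\|^2)$ by \eqref{expand}. Together with \eqref{penalty} and $\|\widehat x\|\le2\|x\|$, this proves (ii).

\textbf{(i)} If $w\notin\mathcal D$, then $\Delta^2_\tau f=\infty$ near $w$ for small $\tau$. Let $w\in\mathcal D$, $\tau\downarrow0$ and $w'\to w$, and put $w'':=\widehat{\tau w'}/\tau$. The MSQC gives $w''\to w$, and
\[
\Delta^2_\tau f(w'')-o(1)\le\Delta^2_\tau\varphi(w')+q(dF(w))\le\Delta^2_\tau f(w')+o(1).
\]
This proves the claim for $d^2$ and $\od$. If $w'=w+O(\tau)$, then $\dist(F(\tau w'),T)=O(\tau^2)$, so $w''=w+O(\tau)$. This proves it for $\pi$.

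For $\cl\pi$ we must also consider points $w'\notin\mathcal D$ near $w$ with $\pi\varphi(w')<\infty$. They satisfy $d\varphi(w')\le\ip v{w'}$. Let $w''$ be a cluster point of $\widehat{\tau w'}/\tau$ as $\tau\downarrow0$. Then $w''\in\mathcal D$ and $\|w''-w'\|\le\mu\dist(dF(w'),T)$, which tends to zero as $w'\to w$. By \eqref{penalty}, $d\varphi(w'')-\ip v{w''}\le-\|w'-w''\|<0$, so $\pi\varphi(w'')=-\infty$. Thus $\cl\pi\varphi(w)$ can be computed from points of $\mathcal D$ alone, and the claim follows from the continuity of $q$.

\textbf{(iii)} The two infinite cases follow from (i) and $d\varphi=\ell_\kappa\circ dF$. In the remaining case,
$\pi\varphi(w)=\inf_z\{d\ell_\kappa(\eta)(F''(w,z))-\ip vz\}$.
Since $d\ell_\kappa(\eta)\le d\ell(\eta)$, part (i) gives ``$\le$'' in \eqref{parabolic}. The opposite inequality follows from \eqref{expand} and the definition of $d\ell(\eta)$.
\end{proof}

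The right side of \eqref{parabolic} is the upper estimate for the second subderivative obtained in \cite{LP22}.

\section{Twice epi-differentiability of $f$}\label{sec4}

The proof of sufficiency does not construct recovery sequences. We show instead that the minimum of a convexified difference quotient over a cube is always one of finitely many optimal values of convex programs. Each of these has a limit, and a continuous function cannot oscillate within a finite set. Finiteness of stationary values is known for other piecewise programs; see Cui and Pang \cite{CP18}.

\begin{proposition}\label{core}
Let $\sigma$ be a finite PL function with $\partial\sigma(0)\subset K\cup(-K)$. Let $F$ and $\widetilde F$ satisfy Assumption~\ref{ass}(ii), vanish at $0$ and have the same derivatives. Then, for every $v\in\R^n$,
\[
d^2(\sigma\circ F)=\od(\sigma\circ F)=d^2(\sigma\circ\widetilde F).
\]
If $v\in\rsd(\sigma\circ F)(0)$, this function does not take the value $-\infty$.
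\end{proposition}

\begin{proof}
\textbf{Step 1: convexification.} Choose $\rho$ such that $g_i:=F_i+\frac\rho2\|\cdot\|^2$ and $\widetilde g_i:=\widetilde F_i+\frac\rho2\|\cdot\|^2$ are convex near $0$ for $i\le p$. For $i>p$ let $g_i=\widetilde g_i$ be the linear part of $F_i$. There is then one quadratic mapping $Q$ with
\[
F(x)=g(x)+\tfrac12Q(x)+o(\|x\|^2),\qquad \widetilde F(x)=\widetilde g(x)+\tfrac12Q(x)+o(\|x\|^2).
\]
Fix $w$ and $\delta\in(0,1]$. For small $\tau>0$ and $\lambda\in[0,1]$, put
\begin{align*}
\Psi(u)&:=\tau^{-1}\big[(1-\lambda)g(\tau u)+\lambda\widetilde g(\tau u)\big]+\tfrac12\tau Q(w),\\
\psi_a(u)&:=\ip a{\Psi(u)}-\ip vu\qquad(a\in\R^m),\\
M(\tau,\lambda)&:=\min_{u\in B_\delta(w)}\big\{\sigma(\Psi(u))-\ip vu\big\}.
\end{align*}
On a neighborhood of the cube, $\psi_a$ is convex for $a\in K$ and concave for $a\in-K$. As $\sigma$ is Lipschitz and positively homogeneous, there is $C$ independent of $\delta$ with
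\begin{equation}\label{approx}
\Big|\min_{B_\delta(w)}\Delta^2_\tau(\sigma\circ F)-2M(\tau,0)/\tau\Big|\le C\delta+o(1)\qquad(\tau\downarrow0).
\end{equation}
The same estimate holds for $\widetilde F$ and $M(\tau,1)$.

\textbf{Step 2: finitely many convex programs.} Fix $(\tau,\lambda)$. Let $u$ attain $M(\tau,\lambda)$, and let $E$ be the face of the cube that contains $u$ in its relative interior. Apply Fermat's rule and \eqref{chain} on the affine hull of $E$. This gives $\xi\in\partial\sigma(\Psi(u))$ such that $0$ is a limiting subgradient at $u$ of the restriction of $\psi_\xi$ to that hull. By Lemma~\ref{pwtd}(iii), $\xi$ belongs to some $P\in\mathcal P$ with
\[
\psi_a(u)=M(\tau,\lambda)\qquad\text{for all }a\in P.
\]
If $\xi\in K$, then $u$ minimizes the convex function $\psi_\xi$ over $E$. The function $\max_{a\in P\cap K}\psi_a$ majorizes $\psi_\xi$ and agrees with it at $u$. Hence
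\begin{equation}\label{candA}
M(\tau,\lambda)=\min_E\ \max_{a\in P\cap K}\psi_a .
\end{equation}
If $\xi\in-K$, then $u$ minimizes the convex function $-\psi_\xi$ over $E$ by \eqref{wc}, and in the same way
\begin{equation}\label{candB}
M(\tau,\lambda)=-\min_E\ \max_{a\in P\cap(-K)}(-\psi_a).
\end{equation}
By hypothesis one of these cases occurs. There are finitely many pairs $(E,P)$, and each maximum may be taken over the vertices of a polytope. Lemma~\ref{convex-lemma} therefore applies to every right side in \eqref{candA} and \eqref{candB}. Thus $M(\tau,\lambda)$ always equals one of finitely many functions
\[
\nu^j(\tau,\lambda)=\nu^j_0+\tfrac12\tau\nu^j_1+o(\tau),
\]
with real coefficients and with remainders uniform in $\lambda$.

\textbf{Step 3: connectedness.} As $\tau\downarrow0$, $M(\tau,\lambda)$ converges uniformly in $\lambda$ to
\[
M_0:=\min_{u\in B_\delta(w)}\{\sigma(dF(u))-\ip vu\}.
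\]
So for small $\tau$ only indices with $\nu^j_0=M_0$ occur. Given $\varepsilon>0$, the continuous function $2(M-M_0)/\tau$ therefore maps some rectangle $(0,\tau_\varepsilon]\times[0,1]$ into the $\varepsilon$-neighborhood of the finite set $\{\nu_1^j\}$. These rectangles are connected and nested. Hence there is a single real number $M_1$ with
\[
M(\tau,\lambda)=M_0+\tfrac12\tau M_1+o(\tau)\qquad\text{uniformly in }\lambda .
\]
In particular, $2M(\tau,\lambda)/\tau$ has a limit $N_\delta\in[-\infty,\infty]$ that does not depend on $\lambda$. By \eqref{approx},
\begin{equation}\label{limit}
d^2(\sigma\circ F)(w)=\od(\sigma\circ F)(w)=d^2(\sigma\circ\widetilde F)(w)=\lim_{\delta\downarrow0}N_\delta .
\end{equation}
If $v\in\rsd(\sigma\circ F)(0)$, then $M_0\ge0$, and $d^2(\sigma\circ F)(w)\ge M_1-C\delta>-\infty$.
\end{proof}

Necessity rests on the following family of convex functions.

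\begin{example}\label{bump}
On $\R^2$ let $h(x):=\|x\|+\|x\|^2$. For $0<r\le\frac14$ put $e_r:=(\sqrt{1-4r},2\sqrt r)$ and
\[
\beta_r(x):=\tfrac14r^2-\big(\|x\|-\ip{e_r}x\big)-\|x-re_r\|^2 .
\]
Each $h+\beta_r$ is affine. So for $R\subset(0,\frac14]$ the function $h_R:=h+\max\{0,\sup_{r\in R}\beta_r\}$ is finite and convex.

Suppose $\beta_r(x)>0$. Then $\|x-re_r\|<r/2$. From the identity $\|x\|-\ip{e_r}x=\frac12\|x\|\,\big\|x/\|x\|-e_r\big\|^2$ we also get $\big\|x/\|x\|-e_r\big\|<\sqrt r$. Hence
\begin{equation}\label{support}
\tfrac12r<\|x\|<\tfrac32r,\qquad \tfrac12<x_2/\|x\|^{3/2}<5 .
\end{equation}
In particular $0\le h_R(x)-h(x)\le\|x\|^2$. Along $x=\tau w+O(\tau^2)$ with $w\ne0$, the ratio $|x_2|/\|x\|^{3/2}$ tends to $0$ or $\infty$, so $h_R=h$ eventually. Thus $h_R$ and $h$ have the same derivatives at $0$. Since $h_R\ge h$ and $h\in\mathcal R(0)$, also $h_R\in\mathcal R(0)$.

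Take $v=0$ and $e_0:=(1,0)$. If $R$ accumulates at $0$, evaluation at the points $re_r$ gives
\[
d^2(h-h_R)(e_0)\le-\tfrac12 .
\]
For $R=(0,\frac14]$ the function $h_R$ is semialgebraic. For $R=\{16^{-k}\,|\,k\ge1\}$ and $\tau_k=4\cdot16^{-k}$, \eqref{support} shows that $\Delta^2_{\tau_k}(h-h_R)$ vanishes within distance $\frac12$ of $e_0$. In that case $\od(h-h_R)(e_0)=0$.
\end{example}

We can now state the main result.

\begin{theorem}\label{main}
Let $\vartheta$ satisfy Assumption~\ref{ass}(i), and fix $\oy\in\dom\vartheta$ and $p\le m$. Call $F$, defined on a space of any dimension, \emph{admissible} at $\ox$ if $F(\ox)=\oy$ and Assumption~\ref{ass}(ii)--(iii) holds. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\partial\vartheta(\oy)\subset K\cup(-K)$.
\item[(b)] For every admissible $F$, the function $f=\vartheta\circ F$ is twice epi-differentiable at $\ox$ for every $v\in\partial f(\ox)$.
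\item[(c)] If $F$ and $\widetilde F$ are admissible and have the same derivatives at $\ox$, then $d^2(\vartheta\circ F)(\ox|v)=d^2(\vartheta\circ\widetilde F)(\ox|v)$ for every $v\in\partial(\vartheta\circ F)(\ox)$.
\end{enumerate}
Under (a), statements (b) and (c) hold for all $v\in\R^n$, and $d^2f(\ox|v)$ is proper for $v\in\rsd f(\ox)$. If (a) fails, then (c) fails for semialgebraic mappings with convex components. If (a) is violated by a regular subgradient of $\vartheta$ at $\oy$, the counterexamples can be chosen with $v\in\rsd f(\ox)$.
\end{theorem}

\begin{proof}
Assume (a) and fix $v$. Choose $\kappa$ large enough for both $F$ and $\widetilde F$ in Proposition~\ref{reduce}. By Lemma~\ref{pwtd}(ii), Proposition~\ref{core} applies to $\sigma=\ell_\kappa$. Proposition~\ref{reduce}(i) then gives (b) and (c). Properness follows from Proposition~\ref{reduce}(ii), the last assertion of Proposition~\ref{core}, and $d^2f(0|v)(0)\le0$.

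Now suppose (a) fails. After reordering, $p\ge2$ and some $\xi\in\partial\vartheta(0)$ has $\xi_1>0>\xi_2$. By Lemma~\ref{pwtd}(i), $\xi\in\rsd\ell(\eta)$ for some $\eta$. With $h$ and $h_R$ from Example~\ref{bump}, define on $\R^2\times\R^m$
\[
F_R(x,s):=s+\big(h(x)/\xi_1,\ -h_R(x)/\xi_2,\ 0,\dots,0\big),\qquad f_R:=\vartheta\circ F_R,\qquad v:=(0,\xi).
\]
The components of $F_R$ are convex and satisfy Assumption~\ref{ass}(ii). The MSQC holds because $s$ can be adjusted freely. All the mappings $F_R$ have the same derivatives at the origin, and
\begin{equation}\label{split}
f_R(x,s)-\ip v{(x,s)}=\big[\vartheta(y)-\ip\xi y\big]+\big[h(x)-h_R(x)\big],\qquad y=F_R(x,s).
\end{equation}

We check that $v\in\partial f_R(0)$. Take $y^k\to0$ and $\xi^k\in\rsd\vartheta(y^k)$ with $\xi^k\to\xi$. Put $x^k:=(-1/k,0)$ and choose $s^k$ with $F_R(x^k,s^k)=y^k$. Near $x^k$ the function $h_R=h$ is smooth, so $f_R$ has at $(x^k,s^k)$ the regular subgradient
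\[
\big((\xi^k_1/\xi_1-\xi^k_2/\xi_2)\nabla h(x^k),\ \xi^k\big),
\]
which tends to $v$. If $\xi\in\rsd\vartheta(0)$, then \eqref{split} shows directly that $v\in\rsd f_R(0)$.

Choose $w=(e_0,s_0)$ with $dF_R(w)=\eta$. In \eqref{split} we may regard $x$ and $y$ as independent variables, and $(x,s)/\tau\to w$ is equivalent to $(x,y)/\tau\to(e_0,\eta)$. By Lemma~\ref{pwtd}(i) and \eqref{expand}, the first bracket is then at least $\frac12\tau^2q(\eta)+o(\tau^2)$, with equality for $y=\tau\eta$. Therefore
\[
d^2f_R(w)=q(\eta)+d^2(h-h_R)(0|0)(e_0),\qquad \od f_R(w)=q(\eta)+\od(h-h_R)(0|0)(e_0).
\]
The choice $R=\{16^{-k}\,|\,k\ge1\}$ disproves (b). The semialgebraic choices $R=\emptyset$ and $R=(0,\frac14]$ disprove (c).
\end{proof}

\begin{remark}
Condition \eqref{sign} is automatic when $p\le1$. It cannot be checked piece by piece. For $p=m=2$, the complementarity set $\{y\ge0\,|\,y_1y_2=0\}$ has the normal cone $\R^2_-\cup\{\xi\,|\,\xi_1\xi_2=0\}$ at the origin, so its indicator satisfies \eqref{sign}. The indicator of its branch $\{0\}\times\R_+$ does not. Thus, under MSQC, a complementarity constraint between two functions of class $\mathcal R(\ox)$ has a twice epi-differentiable indicator, although a single branch need not.
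\end{remark}

\section{Second subderivative of $f$}\label{sec5}

The key to the explicit formulas is a curve selection lemma for reverse convex inequalities. It replaces an arbitrary sequence by a parabola, at the price of a small change of direction. The proof uses the familiar decomposition of a sequence into successive scales. Its first step is the alternative behind Penot's asymptotic second-order tangent cone \cite{Pen98}.

\begin{lemma}\label{select}
Let $g_1,\dots,g_N\in\mathcal R(0)$ vanish at $0$, and let $c\in\R$. Suppose that $\tau_k\downarrow0$, $w^k\to w$ and
\[
\liminf_{k\to\infty}2\tau_k^{-2}g_i(\tau_kw^k)\ge c\qquad\text{for all }i\in[N].
\]
Then there is $z\in\R^n$ with the following property. For every $\varepsilon>0$ there is $w'$ with $\|w'-w\|<\varepsilon$ such that
\[
g_i(\tau w'+\tfrac12\tau^2z)\ge\tfrac12\tau^2(c-\varepsilon)\qquad\text{for all }i\in[N]\text{ and all small }\tau>0.
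\]
\end{lemma}

\begin{proof}
Adding $\frac\rho2\|\cdot\|^2$ to each $g_i$ and $\rho\|w\|^2$ to $c$, we may assume that the $g_i$ are convex near $0$. Along a subsequence we can write, for some $0\le l\le n$,
\[
w^k=w+\sum_{j=1}^lr^k_jd_j+\tfrac12\tau_kz^k,
\]
where $z^k\to z$, $0<r^k_j\to0$, $r^k_{j+1}/r^k_j\to0$ and $\tau_k/r^k_j\to0$. Indeed, if $(w^k-w)/\tau_k$ has a bounded subsequence, take $l=0$. Otherwise let $d_1$ be a limit of the normalized differences, put $r^k_1:=\ip{w^k-w}{d_1}$, and repeat with the remainder. The remainder lies in $d_1^\perp$ and is $o(r^k_1)$, so the process stops after at most $n$ steps.

Given $\varepsilon$, choose $\gamma\le\varepsilon$ such that \eqref{sor} holds for every $g_i$ in the direction $w$. Put $u_0:=0$ and $u_j:=u_{j-1}+\delta_jd_j$. Choose the numbers $\delta_j>0$ successively, so small that $\|u_j\|<\gamma$ and
\begin{equation}\label{persist}
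dg_i(w+u_{j-1})>0\ \Longrightarrow\ dg_i(w+u_j)>0\qquad\text{for all }i.
\end{equation}
We show that $w':=w+u_l$ has the required property.

Fix $s\ge0$. Define $\theta^k_j:=r^k_j/\delta_j-r^k_{j+1}/\delta_{j+1}$ for $1\le j<l$, and $\theta^k_l:=r^k_l/\delta_l-\frac12s\tau_k$ if $l\ge1$. Let $\theta^k_0:=1-\sum_{j\ge1}\theta^k_j$. For large $k$ these weights are positive, and
\[
\theta_0^k\to1,\qquad \theta^k_{j+1}/\theta^k_j\to0,\qquad \theta^k_j/\tau_k\to\infty .
\]
They satisfy
\[
\tau_kw^k=\theta^k_0\Big[\tau_kw+\tfrac12\tau_k^2\,\frac{z^k+su_l}{\theta^k_0}\Big]+\sum_{j=1}^l\theta^k_j\,\tau_k(w+u_j).
\]
Convexity and parabolic semidifferentiability now give
\begin{equation}\label{lex}
2\tau_k^{-2}g_i(\tau_kw^k)\le\frac2{\tau_k}\sum_{j=0}^l\theta^k_j\,dg_i(w+u_j)+g_i''(w,z+su_l)+o(1).
\end{equation}

\noindent\textbf{Case 1: some $dg_i(w+u_j)$ is nonzero.} The first nonzero term dominates the right side of \eqref{lex}, and the left side is bounded below. So this term is positive. By \eqref{persist}, $dg_i(w')>0$, and the claimed inequality holds for small $\tau$.

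\noindent\textbf{Case 2: all $dg_i(w+u_j)$ vanish.} Then \eqref{lex} gives $g_i''(w,z+su_l)\ge c$ for every $s\ge0$. Apply \eqref{sor} with $u=u_l+\frac12\tau z$. For small $\tau$,
\[
g_i(\tau w'+\tfrac12\tau^2z)\ge\tfrac12\tau^2\big[g_i''(w,z+2u_l/\tau)-\varepsilon\big]\ge\tfrac12\tau^2(c-\varepsilon).\qedhere
\]
\end{proof}

\subsection{Chain rules}

Every parabolic value in the next theorem is given explicitly by Proposition~\ref{reduce}(iii). Part (i) is essentially classical \cite{BCS99,BS00} and is included because part (iii) uses it.

\begin{theorem}\label{rules}
Suppose Assumption~\ref{ass} holds, and let $v\in\R^n$.
\begin{enumerate}
\item[(i)] If $\partial\vartheta(\oy)\subset K$, then $d^2f(\ox|v)=\pi f(\ox|v)$.
\item[(ii)] If $\partial\vartheta(\oy)\subset-K$, then $d^2f(\ox|v)=\cl\pi f(\ox|v)$.
\item[(iii)] Let $\kappa$ be as in Proposition~\ref{reduce}. Suppose that $\ell_\kappa=\min_j\max_{a\in P_j}\ip a\cdot$ for finitely many polytopes $P_j\subset K\cup(-K)$, and put
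$\varphi_j^\pm(x):=\max_{a\in P_j\cap(\pm K)}\ip a{F(x)-\oy}$.
Then $d^2f(\ox|v)=\infty$ outside $\mathcal D$, and for $w\in\mathcal D$,
\begin{equation}\label{maxformula}
d^2f(\ox|v)(w)=q(dF(\ox)(w))+\min_j\max\big\{\pi\varphi_j^+(\ox|v)(w),\ \cl\pi\varphi_j^-(\ox|v)(w)\big\},
\end{equation}
where a term is omitted if its polytope is empty.
\end{enumerate}
The hypothesis of (iii) holds for every $\vartheta$ when $p=1$. It holds with the single polytope $\partial\vartheta(\oy)\cap[-\kappa,\kappa]^m$ when $\vartheta$ is regular at $\oy$ and satisfies \eqref{sign}.
\end{theorem}

\begin{proof}
By Proposition~\ref{reduce}(i) it suffices to treat $\varphi=\ell_\kappa\circ F$. For (i) and (ii), write $\ell_\kappa=\min_j\max_{a\in A_j}\ip a\cdot$ with $A_j\subset\partial\vartheta(0)$, using Lemma~\ref{pwtd}. Put $g_a:=(aF)-\ip v\cdot$. Let $c>d^2\varphi(w)$ be real. There are an index $j$ and sequences $\tau_k\downarrow0$, $w^k\to w$ with
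\begin{equation}\label{system}
g_a(\tau_kw^k)\le\tfrac12c\tau_k^2\qquad\text{for all }a\in A_j .
\end{equation}

\textbf{(i)} Here $g_a\in\mathcal R(0)$. By \eqref{system}, $dg_a(w)\le0$ for $a\in A_j$. Given $\varepsilon>0$, put $z:=2(w^k-w)/\tau_k$ for one large $k$. By \eqref{sor}, $g_a''(w,z)\le c+\varepsilon$ whenever $dg_a(w)=0$. Hence $\pi\varphi(w)\le c+\varepsilon$, and \eqref{trivial} completes the proof.

\textbf{(ii)} Here $-g_a\in\mathcal R(0)$. Apply Lemma~\ref{select} to these functions and the number $-c$. For each $\varepsilon>0$ it gives $w'$ within $\varepsilon$ of $w$ with $\pi\varphi(w')\le c+\varepsilon$. Thus $\cl\pi\varphi(w)\le c$, and \eqref{trivial} applies again.

\textbf{(iii)} Second subderivatives commute with finite minima of functions vanishing at $0$. So it suffices to treat one polytope $P$, and by (i) and (ii) we may assume that both sets $P^\pm:=P\cap(\pm K)$ are nonempty. Use the functions $\psi_a$ from the proof of Proposition~\ref{core}, with $\widetilde F=F$. Put $\psi^\pm:=\max_{a\in P^\pm}\psi_a$ and $B:=B_\delta(w)$. We claim that
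\begin{equation}\label{minimax}
\min_B\max\{\psi^+,\psi^-\}=\max\Big\{\min_B\psi^+,\ \min_B\psi^-\Big\}.
\end{equation}
Let $c$ be the right side, let $u^\pm$ minimize $\psi^\pm$ over $B$, and let $I$ be the segment joining them. For $a\in P^+\cap P^-$ the function $\psi_a$ is affine and is at most $c$ at both ends of $I$. Hence it is at most $c$ on $I$.

Suppose that some $u\in I$ and $a^\pm\in P^\pm$ satisfy $\psi_{a^+}(u)>c$ and $\psi_{a^-}(u)>c$. The segment $[a^+,a^-]$ is covered by the closed sets $P^\pm$, so it contains a point $a\in P^+\cap P^-$. As $\psi_a(u)$ is affine in $a$, we get $\psi_a(u)>c$, a contradiction. Thus the nonempty closed sets $\{u\in I\,|\,\psi^\pm(u)\le c\}$ cover $I$. They must intersect, which proves \eqref{minimax}.

Multiply \eqref{minimax} by $2/\tau$, and apply \eqref{limit} to the support functions of $P$, $P^+$ and $P^-$. We obtain $d^2\varphi=\max\{d^2\varphi^+,d^2\varphi^-\}$. Parts (i) and (ii), applied to $\varphi^+$ and $\varphi^-$, give \eqref{maxformula}.

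Finally, if $p=1$, take for $P_j$ the convex hull of $A_j$. If $\vartheta$ is regular at $\oy$, then $\ell$ is the support function of the polyhedron $\partial\vartheta(\oy)$. Hence $\ell_\kappa$ is the support function of its intersection with $[-\kappa,\kappa]^m$.
\end{proof}

The three formulas already differ for one Euclidean norm.

\begin{example}\label{cusp}
On $\R^2$ let $g(x):=\|x\|-x_1-x_1^2$, and take $\ox=0$, $v=0$, $e:=(1,0)$. The function $dg$ vanishes on $\R_+e$ and is positive elsewhere, and $g''(e,z)=-2$ for all $z$.

For $f=\max\{-g,0\}$ we have $\pi f(e)=2$, while $\pi f=0$ off $\R_+e$. Theorem~\ref{rules}(ii) gives $d^2f(e)=0$. So $f$ is properly twice epi-differentiable but not parabolically regular.

For $f=|g|$ we have $\pi f(e)=2$ and $\pi f=\infty$ off $\R_+e$, so even $\cl\pi f(e)=2$. Formula \eqref{maxformula} with $P=[-1,1]$ gives $d^2f(e)=\max\{0,0\}=0$.

In both cases the true value is attained along the cusp $x_2^2=2x_1^3+x_1^4$, on which $g=0$.
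\end{example}

\subsection{Reverse convex programs}

Consider the problem
\begin{equation}\label{rcp}
\text{minimize }g_0(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i\in[N],
\end{equation}
where $-g_0,\dots,-g_N\in\mathcal R(\ox)$ and all constraints are active at $\ox$. This includes smooth equations and inequalities, together with any number of constraints $\|G(x)\|\ge b(x)$ or $\lambda_{\min}(G(x))\le0$ with $C^2$ data. On the critical cone $\mathcal C:=\{w\,|\,dg_i(\ox)(w)\le0,\ i=0,\dots,N\}$ define
\[
\omega(w):=\inf_z\big\{g_0''(\ox;w,z)\ \big|\ g_i''(\ox;w,z)\le0\text{ for all }i\in[N]\text{ with }dg_i(\ox)(w)=0\big\}.
\]
We say that $f$ has \emph{quadratic growth} at $\ox$ if $f(x)\ge f(\ox)+c\|x-\ox\|^2$ near $\ox$ for some $c>0$. By \cite[Theorem 13.24]{RW98}, this is equivalent to $d^2f(\ox|0)(w)>0$ for all $w\ne0$, and $d^2f(\ox|0)\ge0$ at every local minimizer.

\begin{corollary}
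Suppose the constraints of \eqref{rcp} satisfy the MSQC at $\ox$, and $dg_0(\ox)=0$ on $\mathcal C$. If $\ox$ is a local minimizer, then $\omega\ge0$ on $\mathcal C$. Quadratic growth on the feasible set holds at $\ox$ if and only if $\omega(w)\ge c\|w\|^2$ on $\mathcal C$ for some $c>0$.
\end{corollary}

\begin{proof}
Take $F=-(g_0,\dots,g_N)$ and $\vartheta(y)=-y_0+\delta_{\R^N_+}(y_1,\dots,y_N)$. Then $\partial\vartheta(\oy)\subset-K$. By Proposition~\ref{reduce}(iii), $\pi f(\ox|0)$ equals $\omega$ on $\mathcal C$ and $\infty$ elsewhere. Theorem~\ref{rules}(ii) identifies its lsc hull with $d^2f(\ox|0)$. An lsc function that is positively homogeneous of degree two is positive on the unit sphere exactly when it majorizes some $c\|\cdot\|^2$ off the origin. Also $\omega(0)=0$, because $g_i''(\ox;0,z)=dg_i(\ox)(z)$. The assertions follow.
\end{proof}

In contrast with convex conic constraints, pointwise positivity of the parabolic value is not sufficient here. With $g$ from Example~\ref{cusp}, the function $\max\{0,-g(x),-x_1\}+x_2^2-3x_1^3$ has a positive parabolic value in every nonzero direction. Yet it is negative on the cusp near the origin.

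\subsection{Quadratic growth and strong metric subregularity}

The next equivalence is known for semialgebraic functions \cite{DI15}, and for subdifferentially continuous, prox-regular, twice epi-differentiable functions \cite{CHNT21}. The functions considered here need not belong to either class.

\begin{theorem}\label{growth}
Suppose Assumption~\ref{ass} and \eqref{sign} hold, and let $\ox$ be a local minimizer of $f$. Then $f$ has quadratic growth at $\ox$ if and only if there is $c>0$ with $\dist(0,\partial f(x))\ge c\|x-\ox\|$ for all $x$ near $\ox$.
\end{theorem}

\begin{proof}
The subgradient estimate implies quadratic growth at a local minimizer of any lsc function \cite{DMN14}. Conversely, suppose the estimate fails. Then there are $x^k=\tau_kw^k$ and $v^k\in\rsd f(x^k)$ with $\tau_k\downarrow0$, $\|w^k\|=1$, $w^k\to w$ and $v^k=o(\tau_k)$. We show that $f(x^k)=o(\tau_k^2)$ along a subsequence, which excludes quadratic growth. Put $y^k:=F(x^k)$ and $\eta:=dF(w)$. We pass to subsequences freely.

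\textbf{Step 1: bounded multipliers.} For small $r$ and large $\kappa$ let
\[
\widetilde\vartheta(y):=\min_{\|y'\|_1\le r}\{\vartheta(y')+\kappa\|y-y'\|_1\}.
\]
The proof of \eqref{penalty} applies to $\widetilde\vartheta\circ F$, uniformly for $\|v\|\le1$. Since $\|\widehat x-x^k\|\le2\|x-x^k\|$, it shows that $v^k\in\rsd(\widetilde\vartheta\circ F)(x^k)$. By \eqref{chain}, $v^k\in\partial(\xi^kF)(x^k)$ for a bounded sequence $\xi^k\in\partial\widetilde\vartheta(y^k)$. As in Lemma~\ref{pwtd}(ii), regular subgradients of $\widetilde\vartheta$ at $y$ near $y^k$ are regular subgradients of $\vartheta$ at the minimizing $y'$. Moreover $(\kappa-L)\|y'-y^k\|_1\le2\kappa\|y-y^k\|_1$. Hence $\xi^k\in\partial\vartheta(y^k)$.

\textbf{Step 2: removing the curvature of $\vartheta$.} By \eqref{rsub}, there is one pattern, with index set $J$ and cones $N_j$, such that
\[
\xi^k\in\nabla\vartheta_j(y^k)+N_j,\qquad y^k\in T_j,\qquad y^k\perp N_j\qquad(j\in J).
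\]
The polyhedron $P:=\bigcap_{j\in J}(a_j+N_j)$ contains the cluster points of $\xi^k$, and lies in $\partial\vartheta(0)$ by Lemma~\ref{pwtd}(i). All $a\in P$ satisfy $\ip a{y^k}=\ell(y^k)$. Hoffman's error bound gives $\xi^k=\zeta^k+\tau_kb^k$ with $\zeta^k\in P$ and $b^k\to b$. For $j\in J$,
\[
\tau_k\ip{b^k}{y^k}=\ip{\nabla\vartheta_j(y^k)-a_j}{y^k}=q(y^k)+o(\tau_k^2),
\]
so $\ip b\eta=q(\eta)$. By the sum rule and \eqref{wc}, $v^k=u^k+\tau_ks^k$ with
\[
u^k\in\partial(\zeta^kF)(x^k),\qquad s^k\in\sum_ib^k_i\,\partial F_i(x^k),\qquad s^k\to s.
\]
Apply \eqref{wc} to $F_i$ at $x^k$, with $x'=0$ and $x'=2x^k$. It shows that $\ip{t^k}{w^k}\to dF_i(w)$ for any $t^k\in\partial F_i(x^k)$. Thus
\begin{equation}\label{sw}
u^k/\tau_k\to-s,\qquad \ip sw=\ip b\eta=q(\eta).
\end{equation}

\textbf{Step 3: a weakly convex comparison function.} By \eqref{sign} there is $\alpha\in\{1,-1\}$ with $\alpha\zeta^k\in K$ for all $k$. Let $P'$ be the intersection of $(\alpha P)\cap K$ with a cube containing all $\alpha\zeta^k$, and put $\psi:=\max_{a\in P'}(aF)$. This function is weakly convex, say with constant $\rho$, and is twice epi-differentiable at $0$ by Proposition~\ref{core}. It majorizes $(\alpha\zeta^kF)$ and agrees with it at $x^k$. Hence $\psi(x^k)=\alpha\ell(y^k)$ and $\alpha u^k\in\partial\psi(x^k)$, and in the limit $0\in\partial\psi(0)$.

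Let $c_k:=2\psi(x^k)/\tau_k^2$. For $w'$ in a bounded set and large $k$, \eqref{wc} gives
\[
\Delta^2_{\tau_k}\psi(0|0)(w')\ge c_k+2\alpha\ip{u^k/\tau_k}{w'-w^k}-\rho\|w'-w^k\|^2 .
\]
Taking $w'=0$ bounds $c_k$ above, and $0\in\partial\psi(0)$ gives $c_k\ge-\rho$. So we may assume $c_k\to c_*$. Epi-convergence yields
\[
d^2\psi(0|0)(w')\ge c_*-2\alpha\ip s{w'-w}-\rho\|w'-w\|^2,\qquad d^2\psi(0|0)(w)\le c_* .
\]
Take $w'=(1+t)w$ with $|t|<1$. By homogeneity, $(1+t)^2c_*\ge c_*-2\alpha t\ip sw-\rho t^2$. Letting $t\to0$ from both sides gives $c_*=-\alpha\ip sw$. By \eqref{sw}, $2\ell(y^k)/\tau_k^2\to-q(\eta)$. Finally, \eqref{expand} gives $2f(x^k)/\tau_k^2\to-q(\eta)+q(\eta)=0$.
\end{proof}

\begin{remark}
The sign condition cannot be dropped from Theorem~\ref{growth}. In Example~\ref{bump} take $R=\{16^{-k}\,|\,k\ge1\}$ and $f=h-h_R+\frac12\|\cdot\|^2$. Since $\beta_r(x)\le\frac14r^2-(\|x\|-r)^2\le\frac13\|x\|^2$, we have $f\ge\frac16\|\cdot\|^2$. Yet $\nabla f(\frac23re_r)=0$ for every $r\in R$.
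\end{remark}

\end{document}
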